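\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\G}{\mathfrak{G}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\up}[1]{\textsuperscript{\cite{#1}}}
\newcommand{\head}[1]{\par\medskip\textbf{#1}}
\newcommand{\qed}{\hfill$\square$\par\medskip}

\begin{document}
\title{Optimal Convergence Rate of the Sample Mean for Heavy-Tailed $\varphi$-Mixing Random Variables without a Mixing Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For random variables with bounded moments of order $1+\alpha$, $0<\alpha<1$, Tang and Han obtained the rate $n^{-\alpha/(1+\alpha)}$ for the sample mean when $\varphi(m)=O(m^{-r})$ with $r>2$. We show that neither decay nor stationarity is needed: it is enough that $\varphi(m)<1/2$ at one lag $m$. Under this condition we prove a maximal von Bahr--Esseen inequality and an exponential inequality for truncated sums. The sample mean converges at the rate $(m/n)^{\alpha/(1+\alpha)}$, and a truncated mean attains the minimax rate $(m\log(1/\delta)/n)^{\alpha/(1+\alpha)}$ at confidence $1-\delta$. The threshold $1/2$ is sharp, and the moment inequality fails for $\alpha=1$.
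\end{abstract}

\section{Introduction}
Financial returns, insurance losses and rewards in sequential decision problems are often modelled by dependent random variables that have a mean but no variance. In such models it is hard to know how quickly the dependence fades at long lags. How much of that knowledge is needed to determine the convergence rate of $n^{-1}\sum_{k=1}^nX_k$?

We begin with what is known when the moments of order $1+\alpha$ are bounded, $0<\alpha<1$. For independent variables the inequality of von Bahr and Esseen\up{vBE} gives the rate $n^{-\alpha/(1+\alpha)}$. In the i.i.d.\ case Bubeck et al.\up{BCL} showed that a truncated mean and the median of means have error $O((\log(1/\delta)/n)^{\alpha/(1+\alpha)})$ at confidence $1-\delta$, and Devroye et al.\up{DLLO} proved that this order is optimal. Tang and Han\up{TH} treated $\varphi$-mixing sequences with $\varphi(m)=O(m^{-r})$, $r>2$. They split each variable into a bounded main part and a tail part. They controlled the main parts by an exponential inequality, and the tail parts by adapting the von Bahr--Esseen inequality of Chen et al.\up{CBS}.

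Slower mixing has also been studied. Utev\up{U} bounded the variance of a sum by a multiple of the sum of the variances under
\[
\sum_{k\ge1}\varphi^{1/2}(2^k)<\infty .
\]
This variance bound is what the argument of Chen et al.\ requires. Dzung and Th\`anh\up{DT} derived the Marcinkiewicz--Zygmund and Baum--Katz theorems under the same condition, and Shao\up{Sh} proved maximal inequalities involving similar dyadic sums of $\rho$-mixing coefficients. Mixing rates can be dispensed with in cases of the Baum--Katz theorem where the moment assumption leaves a power of $n$ to spare (see Lin and Lu\up{LL}), but the normalization $n^{1/(1+\alpha)}$ leaves none. Samson\up{Sa} obtained exponential inequalities under $\sum_m\varphi^{1/2}(m)<\infty$. Lerasle and Oliveira\up{LO} studied the median of means for $\beta$- and $\varphi$-mixing data, and Lovas and Tukora\up{LT} recently did so for strongly mixing data. Their error rates also depend on the decay of the coefficients.

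Two questions remain. Which mixing condition is really needed for the rate $n^{-\alpha/(1+\alpha)}$? Under that condition, can the dependence on $\delta$ found by Bubeck et al.\ be retained?

We answer both. The condition is that $\varphi(m)<1/2$ for a single $m$, and the optimal rates are then those of $n/m$ independent observations. In particular, every $\varphi$-mixing sequence is covered. Conditions at one lag are familiar from inequalities that compare different moments of a sum (Peligrad\up{P}, Merlev\`ede et al.\up{MPU}), but such comparisons do not say how large the sum is. The new step is a counting argument. Each time a sum grows markedly faster than an independent sum, two dependent blocks appear on opposite sides of a third block that still has a large sum. These pairs are nested, and the condition at one lag allows only a bounded number of nested pairs.

\section{Convergence rate of the sample mean}
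Let $\{X_k,k\ge1\}$ be real random variables and $\F_k^l=\sigma(X_i,\,k\le i\le l)$. Put
\[
\varphi(m)=\sup|\P(B|A)-\P(B)|,\qquad \bar\varphi(m)=\sup|\P(B|A)-\P(B|A')|,
\]
where the suprema are over $k\ge1$, $B\in\F_{k+m}^\infty$, and $A,A'\in\F_1^k$ of positive probability. The second coefficient is the analogue of Dobrushin's coefficient for Markov chains, and $\varphi(m)\le\bar\varphi(m)\le2\varphi(m)$. Fix $0<\alpha<1$ and $0<\theta<1$, and write
\[
s=1+\alpha,\qquad \gamma=\frac{\alpha}{1+\alpha}=1-\frac1s .
\]
Our conditions are
\begin{gather}
\bar\varphi(m)\le\theta\quad\text{for one integer } m\ge1,\label{mix}\\
\sup_{k\ge1}\E|X_k|^{s}\le\nu\quad\text{for some } \nu\in(0,\infty).\label{mom}
\end{gather}

\head{Remark 1.} Condition \eqref{mix} holds for some $\theta<1$ whenever $\varphi(m)<1/2$. It does not force $\varphi(m)\to0$. For example, take symmetric random signs that are independent except that each pair $(X_{4^j},X_{2\cdot4^j})$ has correlation $1/2$. Then $\varphi(m)=1/4$ for all $m$.
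\medskip

We first work at lag one. Call a finite sequence $\xi_1,\dots,\xi_N$ \emph{admissible} if its own coefficient $\bar\varphi(1)$ is at most $\theta$. Let $\G_k=\sigma(\xi_1,\dots,\xi_k)$, with $\G_0$ trivial. Admissibility gives
\begin{equation}\label{basic}
|\P(A\cap B)-\P(A)\P(B)|\le\theta\,\P(A),\qquad A\in\G_k,\ B\in\sigma(\xi_i,\,i>k).
\end{equation}
An \emph{interval} is a set of consecutive indices. We write $I<J$ if $I$ lies entirely to the left of $J$, and $\F(I)=\sigma(\xi_i,\,i\in I)$. We shall use the following stability property.

\begin{itemize}
\item[(S)] Let $(\xi_i)$ be admissible, $I_1<I_2<\cdots$, and let $\zeta_j$ be $\F(I_j)$-measurable. Then $(\zeta_j)$ is admissible. It is also admissible under $\P(\cdot|A)$ if $\P(A)>0$ and $A$ is determined by the variables preceding $I_1$.
\end{itemize}
The first assertion is immediate. The second holds because conditioning $\P(\cdot|A)$ on $A'$ gives $\P(\cdot|A\cap A')$.

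For an interval $I=(k,l]$ define
\begin{gather*}
S_I=\sum_{i\in I}\xi_i,\qquad M_I=\max_{k\le j\le l}|S_{(k,j]}|,\\
d(I)=\max_{J\subset I}\E|S_J|,\qquad w(I)=\sum_{i\in I}\E|\xi_i|^s,
\end{gather*}
where $J$ ranges over intervals. Whenever these quantities are used, the $\xi_i$ are assumed to lie in $L^s$. Our aim is to bound $d(I)$ by a multiple of $w(I)^{1/s}$ for centered admissible sequences.

The first lemma is the Ottaviani and Hoffmann-J{\o}rgensen argument, which Peligrad\up{P} adapted to $\varphi$-mixing. We prove the conditional version that we need.

\head{Lemma 1.} \textit{There is $H\ge1$, depending only on $\theta$, such that for every admissible sequence and every interval $I=(k,l]$,
\begin{equation}\label{HJ1}
\|M_I\|_s\le H\big(d(I)+w(I)^{1/s}\big).
\end{equation}
If moreover $|\xi_i|\le y$ for all $i\in I$, where $y>0$, then
\begin{equation}\label{HJ2}
\E\Big[\exp\Big\{\frac{M_I}{H(d(I)+y)}\Big\}\,\Big|\,\G_k\Big]\le2 .
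\end{equation}}

\head{Proof.} We may assume $d(I)>0$. Put $\varepsilon=(1-\theta)^2/4$, $a=d(I)/\varepsilon$ and $\kappa=(1+\theta)/2$. By Markov's inequality, $\P(|S_J|>a)\le\varepsilon$ for each interval $J\subset I$.

Fix $k\le j\le l$, and let $\tau$ be the first $i\in(j,l]$ with $|S_{(j,i]}|>2a$. By \eqref{basic},
\[
\varepsilon\ge\P(|S_{(j,l]}|>a)\ge\sum_i\P(\tau=i,\ |S_{(i,l]}|\le a)\ge(1-\varepsilon-\theta)\,\P(M_{(j,l]}>2a).
\]
Hence $\P(M_{(j,l]}>2a)\le(1-\theta)/2$.

Now let $\xi^*=\max_{i\in I}|\xi_i|$, $t\ge0$, $y>0$ and $A\in\G_k$. Suppose that $j$ is the first index with $|S_{(k,j]}|>t$ and that $\xi^*\le y$. Then $|S_{(k,j]}|\le t+y$, so $M_I>t+y+2a$ forces $M_{(j,l]}>2a$. Summing over $j$ and using \eqref{basic}, we get
\begin{equation}\label{HJ}
\P(A,\ M_I>t+y+2a)\le\kappa\,\P(A,\ M_I>t)+\P(\xi^*>y).
\end{equation}

If $\xi^*\le y$, iteration gives $\P(M_I>j(y+2a)\,|\,\G_k)\le\kappa^j$ for all integers $j\ge0$. Since $y+2a\le2\varepsilon^{-1}(d(I)+y)$, this geometric tail yields \eqref{HJ2} for all sufficiently large $H=H(\theta)$.

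For \eqref{HJ1}, choose $u=u(\theta)>0$ with $(1+u)\kappa^{1/2}<1$. Take $A=\Omega$ and $y=ut$ in \eqref{HJ}, and integrate against $st^{s-1}dt$. Since $\kappa^{1/s}\le\kappa^{1/2}$,
\[
\|M_I\|_s-2a\le\|(M_I-2a)^+\|_s\le(1+u)\big(\kappa^{1/2}\|M_I\|_s+u^{-1}\|\xi^*\|_s\big).
\]
As $\|M_I\|_s<\infty$ and $\|\xi^*\|_s\le w(I)^{1/s}$, rearranging proves \eqref{HJ1}.\qed

The next lemma is a weak law of large numbers that holds uniformly over admissible sequences.

\head{Lemma 2.} \textit{Let $v_j$ be the supremum of $\E(2^{-j}\sum_{i\le2^j}\xi_i)^2$ over all centered admissible sequences of length $2^j$ with $|\xi_i|\le1$, on any probability space. Then $v_j\to0$.}

\head{Proof.} For such a sequence of length $2^{j+1}$, let $U$ and $V$ be the averages of its first and second halves. Then
\begin{equation}\label{par}
\E\Big(\frac{U+V}2\Big)^2+\E\Big(\frac{U-V}2\Big)^2=\frac{\E U^2+\E V^2}2\le v_j .
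\end{equation}
Thus $v_j$ decreases to a limit $v$. Suppose that $v>0$, and let $0<\varepsilon<v/6$. Choose $j$ with $v_j\le v+\varepsilon$, and then a sequence with $\E((U+V)/2)^2\ge v-\varepsilon$. By \eqref{par},
\[
\E(U-V)^2\le8\varepsilon,\qquad \E U^2\ge v-3\varepsilon\ge v/2 .
\]
Since $\E U=0$ and $|U|\le1$, we have $\E U^+=\E U^-\ge v/4$. With $u=v/8$, the events $A=\{U>u\}$ and $A'=\{U<-u\}$ therefore each have probability at least $u$.

Let $B=\{V>0\}$. On the disjoint events $A\setminus B$ and $A'\cap B$ we have $|U-V|>u$. Hence
\[
\theta\ge\P(B|A)-\P(B|A')\ge1-u^{-1}\P(|U-V|>u)\ge1-8\varepsilon u^{-3}.
\]
Letting $\varepsilon\to0$ contradicts $\theta<1$.\qed

For intervals $L<R$, let $\beta(L,R)$ be the total variation distance between the joint law of $(\xi_i)_{i\in L}$ and $(\xi_i)_{i\in R}$ and the product of their laws. This is the coefficient of absolute regularity (see Bradley\up{B}). Finite unions of rectangles form an algebra generating the product $\sigma$-field, so
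\begin{equation}\label{beta}
\beta(L,R)=\sup\sum_{A\in\mathcal A}\big[\P(A\cap B_A)-\P(A)\P(B_A)\big],
\end{equation}
where the supremum is over finite partitions $\mathcal A\subset\F(L)$ and events $B_A\in\F(R)$. A \emph{$c$-chain of length $D$} is a family of nonempty intervals
\[
L_D<\dots<L_1<R_1<\dots<R_D\quad\text{with}\quad\beta(L_i,R_i)>c\ \text{ for all } i.
\]

\head{Lemma 3.} \textit{For each $c>0$ there is an integer $D=D(c,\theta)$ such that no admissible sequence has a $c$-chain of length $D$.}

\head{Proof.} By Lemma 2 we can choose $D=2^j$ with $8v_j/c^2<1-\theta$. Suppose that a $c$-chain of length $D$ exists, and let $k$ be the last index of $L_1$.

For each $i$, choose a partition and events for which the sum in \eqref{beta}, formed for $(L_i,R_i)$, exceeds $c$. Let $\mathcal A\subset\G_k$ be the common refinement of these partitions. Splitting an atom and keeping the same event on each piece does not change the sum. So there are events $B_{i,A}\in\F(R_i)$ with
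\[
\sum_{A\in\mathcal A}\big[\P(A\cap B_{i,A})-\P(A)\P(B_{i,A})\big]>c,\qquad 1\le i\le D.
\]
Averaging over $i$, we find one atom $A$ of positive probability such that
\[
U=\frac1D\sum_{i=1}^D\one_{B_{i,A}}\quad\text{satisfies}\quad \E(U|A)-\E U>c .
\]
By (S), these indicators form an admissible sequence under both $\P$ and $\P(\cdot|A)$. Centered under either measure, they are bounded by $1$. Thus $U$ has variance at most $v_j$ under both measures.

The event $B=\{U>\E U+c/2\}$ lies in $\sigma(\xi_i,\,i>k)$. Chebyshev's inequality gives $\P(B)\le4v_j/c^2$ and $\P(B|A)\ge1-4v_j/c^2$. Hence $\P(B|A)-\P(B)>\theta$, which contradicts \eqref{basic}.\qed

We now identify the three ways in which an interval can have a large sum. The proof uses the classical comparison of alternate blocks with independent copies, due to Volkonskii and Rozanov\up{VR}.

\head{Lemma 4.} \textit{There are an integer $K\ge2$ and a number $\Lambda>1$ with $\Lambda^s\le K$, depending only on $\alpha$ and $\theta$, with the following property. Let $(\xi_i)$ be centered and admissible, let $d(I)>0$, and put $\lambda=d(I)/\Lambda$. Then at least one of the following holds:
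\begin{itemize}
\item[(a)] $w(I)\ge\lambda^s$;
\item[(b)] $I$ contains $K$ disjoint intervals $I'$, each with $d(I')\ge\lambda$;
\item[(c)] $I$ contains intervals $L<I'<R$ with $d(I')\ge\lambda$ and $\beta(L,R)>K^{-3}$.
\end{itemize}}

\head{Proof.} Put $h=9H$ and $\Lambda=2h\sqrt K+2h^2+9$. Since $s<2$, we can fix $K\ge2$ so large that $\Lambda^s\le K$. After rescaling we may assume $\lambda=1$, that is, $d(I)=\Lambda$. Suppose that (a), (b) and (c) all fail.

As $w(I)<1$, we have $\E|\xi_i|<1$ for $i\in I$. So adding one index of $I$ to a subinterval raises $d$ by at most $1$. Scan $I$ from left to right, closing a block as soon as its value of $d$ reaches $1$. This partitions $I$ into $I_1<\dots<I_r$ and a possibly empty remainder $I_{r+1}$, with
\[
1\le d(I_j)\le2\quad(j\le r),\qquad d(I_{r+1})<1.
\]
Since (b) fails, $r<K$.

Let $\xi_i'=\xi_i\one(|\xi_i|\le1)-\E[\xi_i\one(|\xi_i|\le1)]$. Because $\E\xi_i=0$,
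\begin{equation}\label{trunc}
\sum_{i\in I}\E|\xi_i-\xi_i'|\le2\sum_{i\in I}\E\big[|\xi_i|\one(|\xi_i|>1)\big]\le2w(I)\le2 .
\end{equation}
The sequence $(\xi_i')$ is admissible and bounded by $2$. By \eqref{trunc}, its value of $d$ on each $I_j$ is at most $4$. For $T_j=\sum_{i\in I_j}\xi_i'$, inequality \eqref{HJ2} gives $\E\exp\{|T_j|/(6H)\}\le2$. Therefore $\E T_j^2\le72H^2\le h^2$.

Since (c) fails with $I'=I_{j-1}$,
\[
\beta(I_1\cup\dots\cup I_{j-2},\ I_j)\le K^{-3},\qquad 3\le j\le r.
\]
Let $G\subset\{1,\dots,r\}$ consist of indices of the same parity. Separate the coordinates of $(T_j)_{j\in G}$ one at a time, starting from the last. Each step changes the law by at most $K^{-3}$ in total variation. So this law is within $K^{-2}$ of the product of its marginals. Let $T=\sum_{j\in G}T_j$, and let $T^*$ be the corresponding sum of independent copies. From $|T|\le\min\{|T|,K^2\}+T^2/K^2$ and $\|T\|_2\le Kh$ we obtain
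\begin{equation}\label{indep}
\E|T|\le\E|T^*|+1+h^2\le h\sqrt K+1+h^2 .
\end{equation}

Any interval $J\subset I$ is a union of whole blocks among $I_1,\dots,I_r$ and at most two further intervals, each contained in one of $I_1,\dots,I_{r+1}$. The latter contribute at most $4$ to $\E|S_J|$. On the whole blocks we use \eqref{trunc}, and then \eqref{indep} for each parity. This gives
\[
\E|S_J|\le4+2+2\big(h\sqrt K+1+h^2\big)=\Lambda-1,
\]
which contradicts $d(I)=\Lambda$.\qed

Together, Lemmas 3 and 4 give the von Bahr--Esseen inequality at lag one.

\head{Lemma 5.} \textit{There is $C_1=C_1(\alpha,\theta)$ such that, for every centered admissible sequence and every interval $I$, both $d(I)$ and $\|M_I\|_s$ are at most $C_1w(I)^{1/s}$.}

\head{Proof.} Let $\ell(I)$ be the greatest length of a $K^{-3}$-chain contained in $I$, with $\ell(I)=0$ if there is none. We show by induction on the number of indices in $I$ that
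\begin{equation}\label{ind}
d(I)\le\Lambda^{\ell(I)+1}w(I)^{1/s}.
\end{equation}
This is trivial when $d(I)=0$, in particular for the empty interval. Otherwise we apply Lemma 4.

In case (a), $d(I)=\Lambda\lambda\le\Lambda w(I)^{1/s}$.

In case (b), the $K$ intervals are nonempty, so each is shorter than $I$. One of them, say $I'$, has $w(I')\le w(I)/K$. Since $\ell(I')\le\ell(I)$ and $\Lambda\le K^{1/s}$,
\[
d(I)\le\Lambda d(I')\le\Lambda\cdot\Lambda^{\ell(I)+1}K^{-1/s}w(I)^{1/s}\le\Lambda^{\ell(I)+1}w(I)^{1/s}.
\]

In case (c), $I'$ is shorter than $I$, and any chain in $I'$ can be extended by the pair $(L,R)$. Hence $\ell(I')+1\le\ell(I)$, and
\[
d(I)\le\Lambda d(I')\le\Lambda^{\ell(I')+2}w(I')^{1/s}\le\Lambda^{\ell(I)+1}w(I)^{1/s}.
\]

This proves \eqref{ind}. By Lemma 3, $\ell(I)+1\le D=D(K^{-3},\theta)$. In view of \eqref{HJ1}, we may take $C_1=H(\Lambda^D+1)$.\qed

We return to $\{X_k\}$. Following Tang and Han\up{TH}, split $X_k-\E X_k$ into its main part and its tail part,
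\begin{align*}
Y_k(b)&=X_k\one(|X_k|\le b)-\E[X_k\one(|X_k|\le b)],\\
Z_k(b)&=X_k\one(|X_k|>b)-\E[X_k\one(|X_k|>b)].
\end{align*}
For $p\ge1$, put
\[
\Delta_n=\frac1n\sum_{k=1}^n(X_k-\E X_k),\qquad W_n=\sum_{k=1}^n\E|X_k|^s,\qquad b_n=\Big(\frac{n\nu}{mp}\Big)^{1/s}.
\]
We can now state the main result.

\head{Theorem 1.} \textit{Under \eqref{mix} and \eqref{mom} there is a constant $C$, depending only on $\alpha$ and $\theta$, such that for all $n\ge1$, $b>0$ and $p\ge1$,
\begin{gather}
\Big\|\max_{j\le n}\Big|\sum_{k=1}^j(X_k-\E X_k)\Big|\Big\|_s\le Cm^{\gamma}W_n^{1/s},\label{A}\\
\P\Big(\max_{j\le n}\Big|\sum_{k=1}^jY_k(b)\Big|>C\big[(mp)^{\gamma}W_n^{1/s}+mpb\big]\Big)\le e^{-p}.\label{Bexp}
\end{gather}
Consequently, for all $0<\delta<1$,
\begin{equation}\label{Cmean}
\P\Big(|\Delta_n|>C\Big(\frac\nu\delta\Big)^{1/s}\Big(\frac mn\Big)^{\gamma}\Big)\le\delta,
\end{equation}
and
\begin{equation}\label{Dmean}
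\P\Big(|\Delta_n|>3C\nu^{1/s}\Big(\frac{mp}n\Big)^{\gamma}\Big)\le e^{-p}+\frac{p^{-\alpha}}{n\nu}\sum_{k=1}^n\E\big[|X_k|^s\one(|X_k|>b_n)\big].
\end{equation}}

\head{Proof.} Divide $\{1,\dots,n\}$ into its $m$ residue classes modulo $m$, some of which may be empty. By \eqref{mix}, the variables in each class form an admissible sequence. Let $W^{(i)}$ be the sum of $\E|X_k|^s$ over class $i$. H\"older's inequality gives
\begin{equation}\label{hol}
\sum_{i=1}^m(W^{(i)})^{1/s}\le m^\gamma W_n^{1/s}.
\end{equation}
The maximal partial sum of the whole sequence is at most the sum of the maximal partial sums of the classes. Centering at most doubles an $L^s$ norm. Thus Lemma 5 and \eqref{hol} give \eqref{A} for any $C\ge2C_1$.

For \eqref{Bexp}, consider the variables $Y_k(b)$ of class $i$. They are centered, admissible and bounded by $y=2b$. Let $M^{(i)}$ be their maximal absolute partial sum, and let $w_i\le2^sW^{(i)}$ be the sum of their absolute moments of order $s$. Put
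\[
h_i=H(C_1+1)\big[(w_i/p)^{1/s}+y\big].
\]
If $w_i>0$, scan the class from left to right, closing a block as soon as its value of $w$ reaches $w_i/p$. Including the remainder, this gives at most $p+1$ blocks $I$, each with $w(I)\le w_i/p+y^s$. By Lemma 5, each block satisfies $H(d(I)+y)\le h_i$. Since $M^{(i)}\le\sum_IM_I$, successive conditioning and \eqref{HJ2} yield
\[
\E\exp\{M^{(i)}/h_i\}\le2^{p+1}\le e^{2p}.
\]
This bound is trivial if $w_i=0$. With $\bar h=\sum_ih_i$, convexity gives
\[
\E\exp\Big\{\frac1{\bar h}\sum_iM^{(i)}\Big\}\le\sum_i\frac{h_i}{\bar h}\,\E\exp\{M^{(i)}/h_i\}\le e^{2p}.
\]
Hence $\P(\sum_iM^{(i)}>3p\bar h)\le e^{-p}$. By \eqref{hol},
\[
3p\bar h\le6H(C_1+1)\big[(mp)^\gamma W_n^{1/s}+mpb\big].
\]
So \eqref{A} and \eqref{Bexp} both hold with $C=6H(C_1+1)$.

Inequality \eqref{Cmean} follows from \eqref{A}, Markov's inequality and $W_n\le n\nu$. Finally, let $x=C(mp)^\gamma(n\nu)^{1/s}$, so that $x=Cmpb_n$. By \eqref{Bexp}, $\P(|\sum_{k\le n}Y_k(b_n)|>2x)\le e^{-p}$. Applying \eqref{A} to the variables $X_k\one(|X_k|>b_n)$ gives
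\[
\P\Big(\Big|\sum_{k=1}^nZ_k(b_n)\Big|>x\Big)\le\frac{C^sm^\alpha}{x^s}\sum_{k=1}^n\E\big[|X_k|^s\one(|X_k|>b_n)\big].
\]
Since $C^sm^\alpha/x^s=p^{-\alpha}/(n\nu)$, adding the two estimates proves \eqref{Dmean}.\qed

\head{Remark 2.} Theorem 1 of Tang and Han\up{TH} assumes $\varphi(k)=O(k^{-r})$ with $r>2$. It states that, for $p=2\log(1/\delta)$ and $n\ge n_0(\delta)$,
\[
\P\big(|\Delta_n|\ge a_1(p/n)^{\beta_0}+a_2(p/n)^{\gamma_0}\big)\le2A\delta^c+p^{-\alpha}(p/n)^{(\alpha-\alpha')/(1+r)},
\]
where $a_1,a_2,A,c$ are constants, $0\le\alpha'\le\alpha$, and
\[
\beta_0=\frac{\alpha r+1}{s(1+r)},\qquad\gamma_0=\frac{\alpha r+\alpha'}{s(1+r)}.
\]
Since $\alpha-s\gamma_0=(\alpha-\alpha')/(1+r)$, Markov's inequality and \eqref{A} give this bound under \eqref{mix} and \eqref{mom} alone, for every $n$, with $a_1=A=0$ and $a_2=Cm^\gamma\nu^{1/s}$. Their constants are explicit, whereas we have not computed $C$.

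They also show that the main parts, truncated at $b=(n/p)^\lambda$ with $\lambda=(r-1)/(s(1+r))$, converge at the faster rate $(p/n)^{\beta_0}$. To compare, apply \eqref{Bexp} to $X_k\one(|X_k|\le b)$ with any $q\in(s,2)$ in place of $s$. The moments of order $q$ are at most $\nu b^{q-s}$, so for fixed $m,\nu$ and $1\le p\le n$ we obtain the exponent $1-\lambda-(1-\lambda s)/q$. It increases from $\gamma$ to $\beta_0$ as $q$ goes from $s$ to $2$. Thus every exponent below $\beta_0$ holds without a mixing rate. We do not claim the endpoint $\beta_0$.

\head{Remark 3.} Theorem 1 extends to a separable Banach space of type $q\in(s,2]$. This means that $\E|\sum\zeta_j|^q\le t_q^q\sum\E|\zeta_j|^q$ for independent centered $\zeta_j$, where $|\cdot|$ is the norm. Lemma 2 is applied only to indicators, and the only step that uses real values is the bound on $\E|T^*|$ in \eqref{indep}. Replace $h\sqrt K$ by $t_qhK^{1/q}$ there and in the definition of $\Lambda$. Since $s<q$, we can still arrange $\Lambda^s\le K$, and $C$ now also depends on $q$ and $t_q$. In a Hilbert space the constant is unchanged.
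\medskip

The next theorem shows that the threshold $1/2$, the orders in $m$, $n$ and $\delta$, and the restriction $\alpha<1$ cannot be improved. An estimator is any measurable function of $X_1,\dots,X_n$. Part (ii) applies the two-point construction of Devroye et al.\up{DLLO} to repeated observations.

\head{Theorem 2.} \textit{
\begin{itemize}
\item[(i)] For every $n$ and every estimator $\hat\mu$ there is a stationary sequence with mean $\mu$, $|X_k|\le1$ and $\varphi(m)\le1/2$ for all $m$, such that $\P(|\hat\mu-\mu|\ge1/2)\ge1/2$.
\item[(ii)] Let $1\le p\le n/m$. For every estimator $\hat\mu$ there is an identically distributed sequence with mean $\mu$, $\E|X_k|^s=\nu$ and $\bar\varphi(m)=0$, such that
\[
\P\big(|\hat\mu-\mu|\ge\nu^{1/s}(mp/(4n))^\gamma\big)>e^{-p}.
\]
\item[(iii)] Let $m\le n$ and $0<\delta\le1/4$. There is an identically distributed sequence with $\E|X_k|^s=\nu$ and $\bar\varphi(m)=0$, such that
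\[
\P\big(|\Delta_n|\ge(\nu/(4\delta))^{1/s}(m/n)^\gamma\big)\ge\delta.
\]
\item[(iv)] For every $\theta\in(0,1)$ there is a centered sequence with $\E X_k^2\le9$, $\bar\varphi(1)\le\theta$ and $\bar\varphi(m)\to0$, such that $\sup_nn^{-1}\E(\sum_{k\le n}X_k)^2=\infty$. Thus \eqref{A} fails for $\alpha=1$.
\end{itemize}}

\head{Proof.} (i) Consider the constant sequence $X_k\equiv1$, and the sequence $X_k\equiv\zeta$ with $\zeta$ a symmetric random sign. Their means are $1$ and $0$, and their coefficients $\varphi(m)$ are $0$ and $1/2$. Both produce the sample $(1,\dots,1)$ with probability at least $1/2$. The value $\hat\mu(1,\dots,1)$ is at distance at least $1/2$ from one of the two means.

For (ii) and (iii), take $X_k=\zeta_{\lceil k/m\rceil}$ with i.i.d.\ $\zeta_j$. Then $\bar\varphi(m)=0$.

(ii) Let $N=\lceil n/m\rceil$ and $\rho=p/(2N)$, so that $mp/(4n)\le\rho\le1/2$. Let $\zeta_j$ equal $(\nu/\rho)^{1/s}$ with probability $\rho$ and $0$ otherwise. This law and its reflection have means $\pm\nu^{1/s}\rho^\gamma$. Under both, the sample is zero with probability $(1-\rho)^N>e^{-2\rho N}=e^{-p}$. The value $\hat\mu(0,\dots,0)$ is at distance at least $\nu^{1/s}\rho^\gamma$ from one of the two means.

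(iii) Let $N=\lfloor n/m\rfloor\ge n/(2m)$ and $\rho=2\delta/N$. Let $\zeta_j$ equal $\pm(\nu/\rho)^{1/s}$ with probability $\rho/2$ each, and $0$ otherwise. Consider the event that exactly one of $\zeta_1,\dots,\zeta_N$ is nonzero and $\zeta_{N+1}=0$. Its probability is $N\rho(1-\rho)^N\ge2\delta(1-2\delta)\ge\delta$. On this event
\[
|\Delta_n|=\frac mn\Big(\frac\nu\rho\Big)^{1/s}\ge\Big(\frac{\nu}{4\delta}\Big)^{1/s}\Big(\frac mn\Big)^\gamma .
\]

(iv) We first construct a segment of length $2^N$, $N\ge1$. In this part $I$ ranges over the dyadic subintervals of $\{1,\dots,2^N\}$ with at least two points, $I^-$ and $I^+$ are its left and right halves, and $S_J=\sum_{k\in J}X_k$. Let $g_1,\dots,g_{2^N}$ be independent standard normal variables and $\varepsilon=\theta N^{-3/4}/\sqrt6$. Define recursively
\[
X_k=g_k+\varepsilon\sum_{I:\,k\in I^+}|I^+|^{-1/2}\sgn(S_{I^-}).
\]
By induction, $X_k$ is an odd and coordinatewise nondecreasing function of $g=(g_i)$. In particular, $\E X_k=0$. Also $|X_k-g_k|\le\varepsilon\sum_{j\ge0}2^{-j/2}\le2$, so $\E X_k^2\le9$.

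Square-integrable nondecreasing functions of independent variables have nonnegative covariance (Esary et al.\up{EPW}). Let $l=|I^-|$ and $\Gamma=\sum_{k\in I^-}g_k$. The variables $S_{I^+}-\varepsilon\sqrt l\,\sgn(S_{I^-})$ and $S_{I^-}-\Gamma$ are centered nondecreasing functions of $g$. Hence
\[
\E(S_{I^-}S_{I^+})\ge\varepsilon\sqrt l\,\E|S_{I^-}|\ge\varepsilon\sqrt l\,\E(S_{I^-}\sgn\Gamma)\ge\varepsilon\sqrt l\,\E|\Gamma|=\varepsilon l\sqrt{2/\pi}.
\]
Summing over the $N$ dyadic levels gives
\begin{equation}\label{var}
\E\Big(\sum_{k\le2^N}X_k\Big)^2\ge2\sum_I\E(S_{I^-}S_{I^+})\ge\varepsilon\sqrt{2/\pi}\,N2^N=\frac{\theta N^{1/4}}{\sqrt{3\pi}}\,2^N .
\end{equation}

To estimate the mixing coefficient, fix $k$ and let $Q_x$ be the law of $(X_i)_{i>k}$ given $(X_1,\dots,X_k)=x$. Given its predecessors, each $X_i$ is normal with variance one. Compare these conditional means for two pasts $x,x'$ and the same future path. Only terms with $k\in I$ can differ, and there is one such interval $I_j$ of each length $2^j$, $1\le j\le N$. The unit vectors $e_j=|I_j^+|^{-1/2}\one_{I_j^+}$ satisfy $\langle e_j,e_{j'}\rangle\le2^{-|j-j'|/2}$. So the squared differences of the conditional means sum to at most
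\[
4\varepsilon^2\Big\|\sum_je_j\Big\|_{\ell^2}^2\le24\varepsilon^2N.
\]
By the chain rule, the relative entropy of $Q_x$ with respect to $Q_{x'}$ is at most $12\varepsilon^2N$. By Pinsker's inequality, their total variation distance is at most $\varepsilon\sqrt{6N}=\theta N^{-1/4}$. Conditional laws given past events are mixtures of the $Q_x$, so the segment has $\bar\varphi(1)\le\theta N^{-1/4}$.

Now concatenate independent segments for $N=1,2,\dots$. Only segments longer than $m$ contribute at lag $m$. Hence $\bar\varphi(m)\le\theta\sup\{N^{-1/4}:2^N>m\}$, which is at most $\theta$ and tends to zero. By \eqref{var}, $n^{-1}\E(\sum_{k\le n}X_k)^2\to\infty$ along $n=2^{N+1}-2$.\qed

We finish with three consequences of Theorem 1. In all of them the $X_k$ have a common finite mean $\mu$. The first shows that a truncated mean attains the order of the lower bound in Theorem 2(ii).

\head{Corollary 1.} \textit{Assume \eqref{mix} and \eqref{mom}, and let $p=\log(1/\delta)\ge1$. For every $n\ge1$, with probability at least $1-\delta$,
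\[
\Big|\frac1n\sum_{k=1}^nX_k\one(|X_k|\le b_n)-\mu\Big|\le(2C+1)\,\nu^{1/(1+\alpha)}\Big(\frac{m\log(1/\delta)}n\Big)^{\alpha/(1+\alpha)}.
\]}

\head{Proof.} Apply \eqref{Bexp} with $b=b_n$. The bias is at most $\nu b_n^{-\alpha}=\nu^{1/s}(mp/n)^\gamma$.\qed

The median of means, computed from separated blocks, attains the same order without knowledge of $\alpha$, $\nu$ or $m$. For a $\varphi$-mixing sequence one can always take $\eta=1/4$ below.

\head{Corollary 2.} \textit{Assume \eqref{mom} and $\varphi(m)\le1/2-\eta$, where $0<\eta<1/2$. Let $p=\log(1/\delta)\ge1$, $N=\lceil2p/\eta^2\rceil$, $n\ge2Nm$ and $l=\lfloor n/(2N)\rfloor$. Let $\hat\mu$ be a median of the averages of $X_k$ over the blocks $((2j-2)l,(2j-1)l]$, $1\le j\le N$. Then, with probability at least $1-\delta$,
\[
|\hat\mu-\mu|\le C'\nu^{1/(1+\alpha)}\Big(\frac{m\log(1/\delta)}n\Big)^{\alpha/(1+\alpha)},
\]
where $C'$ depends only on $\alpha$ and $\eta$.}

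\head{Proof.} Condition \eqref{mix} holds with $\theta=1-2\eta$. Call a block bad if its average differs from $\mu$ by more than $x=C(2\nu/\eta)^{1/s}(m/l)^\gamma$. By \eqref{Cmean}, each block is bad with probability at most $\eta/2$. Since $l\ge m$, its conditional probability of being bad given the earlier blocks is at most $1/2-\eta/2$. The number of bad blocks is therefore stochastically dominated by a binomial variable with parameters $N$ and $1/2-\eta/2$. By Hoeffding's inequality it reaches $N/2$ with probability at most $e^{-N\eta^2/2}\le\delta$. Outside that event $|\hat\mu-\mu|\le x$. Finally, $l\ge n/(4N)\ge\eta^2n/(12p)$.\qed

The last corollary removes the condition $\sum_k\varphi^{1/2}(2^k)<\infty$ from the Marcinkiewicz--Zygmund strong law of order $s\in(1,2)$.

\head{Corollary 3.} \textit{Let the $X_k$ be identically distributed and satisfy \eqref{mix}. Put $M_n=\max_{j\le n}|\sum_{k\le j}(X_k-\mu)|$. The following are equivalent:
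\begin{itemize}
\item[(a)] $\E|X_1|^s<\infty$;
\item[(b)] $\sum_nn^{-1}\P(M_n>\varepsilon n^{1/s})<\infty$ for every $\varepsilon>0$;
\item[(c)] $n^{-1}\sum_{k\le n}X_k-\mu=o(n^{-\alpha/(1+\alpha)})$ almost surely.
\end{itemize}}

\head{Proof.} Assume (a), and fix $q\in(s,2)$. Truncation at $n^{1/s}$ changes the mean of each partial sum by at most $n\E[|X_1|\one(|X_1|^s>n)]=o(n^{1/s})$. Apply \eqref{A}, with $q$ in place of $s$, to the truncated variables. For large $n$ this gives
\[
\frac1n\P(M_n>\varepsilon n^{1/s})\le\P(|X_1|^s>n)+C_2n^{-q/s}\E\big[|X_1|^q\one(|X_1|^s\le n)\big],
\]
where $C_2$ does not depend on $n$. For $t>0$, the sum $\sum_{n\ge t}n^{-q/s}$ is at most a constant times $t^{1-q/s}$. So the right side sums to at most a constant times $\E|X_1|^s$, which proves (b).

Since $M_n$ is nondecreasing, (b) implies $\sum_j\P(M_{2^j}>\varepsilon2^{(j+1)/s})<\infty$ for every $\varepsilon>0$. The Borel--Cantelli lemma and monotonicity give (c).

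Under (c), $X_n/n^{1/s}\to0$ almost surely. Hence the events $A_j=\{|X_{jm}|^s>jm\}$ satisfy $\P(\bigcup_{j\ge j_0}A_j)\le(1-\theta)/2$ for some $j_0$. The events $A_j\setminus\bigcup_{i>j}A_i$ are disjoint, and by \eqref{mix} they have probability at least $\P(A_j)(1-\theta)/2$ for $j\ge j_0$. Thus $\sum_j\P(|X_1|^s>jm)<\infty$, which gives (a).\qed

\section{Conclusion}
With bounded moments of order $1+\alpha<2$, the sample mean converges at the independent rate $n^{-\alpha/(1+\alpha)}$ as soon as $\varphi(m)<1/2$ at one lag $m$. This replaces both the polynomial condition of Tang and Han\up{TH} and the dyadic summability condition used by Utev\up{U} and by Dzung and Th\`anh\up{DT}. The truncated mean and the median of means attain the optimal order found by Bubeck et al.\up{BCL}, with $n/m$ in place of $n$.

Theorems 1 and 2 also settle which assumptions of the form ``$\varphi(m)\le f(m)$ for all $m$'' suffice. If $\inf_mf(m)<1/2$, the independent rate holds uniformly over the class. Otherwise no estimator of the mean is uniformly consistent. The best value of the constant $C(\alpha,\theta)$ remains to be determined.

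\end{document}
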